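# Exact Heavy-Traffic Delay of Constant-Bias Max-Weight Polling with Periodic Fluid Dynamics: The Steady State Selects the Worst Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a server that attends one of $N$ queues at a time and loses $T_s$ slots at every switch. Arrivals and services are Bernoulli, and the server follows the Biased Max-Weight policy of Hsieh, Hou and Liu with a constant bias $\theta$. At full load, the fluid model of this policy can have several stable cycles. We call the fluid model periodic if finitely many cycles without ties attract all orbits uniformly.

Under this condition we prove that, as the load $1-\epsilon$ tends to one, the steady state concentrates on the cycles that switch most often. These are the cycles with the largest delay. The scaled workload has a gamma limit, and the load-weighted mean delay is asymptotic to $(\sigma^2/2+T_sf^*)/\epsilon$. Here $\sigma^2$ is the variance rate of the workload and $f^*$ is the largest switching rate of a cycle.

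We prove periodicity, for every $N$, in three cases:

- the waiting-time policy, for all parameters, with an explicit formula for $f^*$;
- the exhaustive longest-queue policy, for almost all load vectors;
- the queue-length policy, for almost all loads and biases such that the arrival rates differ by a factor less than $1+\theta$.

For a periodic fluid model and large enough $T_s$, a system started empty has probability bounded away from zero of showing the delay of any given cycle for far longer than the diffusion time scale. Hence the heavy-traffic and steady-state limits need not commute.

## 1 Introduction

Many servers lose time when they change tasks. A directional antenna must be re-aimed, a traffic signal must pass through yellow and all-red, and a machine needs a setup. A scheduler that reacts to every change in backlog wastes capacity on these transitions, while one that reacts slowly leaves jobs waiting. Near full load, the delay therefore depends on how often the scheduler switches.

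Celik *et al.* [2] showed that full throughput can be retained by switching less often as the queues grow. Hsieh, Hou and Liu [10] turned to delay and introduced the *Biased Max-Weight* (BMW) policies. These keep the current schedule until another outweighs it by a factor $1+\theta$. The weight is the queue length (Q-BMW) or the head-of-line waiting time (W-BMW), and $\theta$ is $T_s$ divided by the $\alpha$-th power of the total weight. For a server that attends one queue at a time, they give an $O(1/\epsilon)$ bound on the $(1-\alpha)$-th moment of the backlog. Their analysis points to the endpoint $\alpha=0$, where the bias is constant, and their policy comparisons use $\alpha=0.001$. Wang *et al.* [17] study the heavy-traffic scaling of a related policy in input-queued switches. These works do not determine the delay under a constant bias.

Exact constants are known for polling systems whose visiting order is fixed in advance. Coffman *et al.* [4] obtained a Bessel limit for the workload with two queues. Gamma limits for the steady state were proved for periodic routing [15] and for branching-type disciplines [16]. When the order depends on the state, stability is understood under broad conditions [6], but the branching structure behind the exact results is lost.

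The fluid model of a state-dependent rule is itself a difficult object. For three buffers it is typically asymptotically periodic, by work of Chase *et al.* [3] and the later theory of piecewise contractions of an interval [14]. Exceptional parameters do exist [5]. MacPhee *et al.* [12] proved typical periodicity for overloaded systems with three queues. They asked what happens with four or more queues, and what happens when the switching rule is fixed and only the rates vary. Gaivão and Pires [7] give criteria for typical periodicity of piecewise contractions in higher dimensions. Even when periodicity holds, several stable cycles may coexist, and the fluid model does not say which one governs the steady state.

In this paper we determine which one does, for constant-bias BMW with Bernoulli traffic and one queue served at a time.

- **The worst cycle is selected (Theorem 1).** If the fluid model is periodic, the steady state concentrates on the cycles with the largest switching rate. We find the exponent of the probability of each cycle, the limit law of the workload, and the exact constant of the load-weighted mean delay.
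- **Better cycles persist for a long time (Theorem 2).** Suppose in addition that a cycle has switching rate $f$ with $\beta=2T_sf/\sigma^2>1$. A system started empty can show that cycle's delay for about $\epsilon^{-1-a}$ slots, for any $a\in(1,\beta)$. So the interchange of limits, which is valid in generalized Jackson networks [8], can fail here with a single server.
- **Q-BMW is typically periodic (Theorem 3).** For every $N$ and all service rates, this holds for almost all loads when service is exhaustive. It also holds for almost all loads and finite biases with $\lambda_{\max}/\lambda_{\min}<1+\theta$. The first statement answers the full-load analogues of the two questions from [12] for the longest-queue rule.
- **W-BMW is always periodic (Theorem 4).** It has one cycle for each cyclic order of the queues. Its heavy-traffic delay is an explicit maximum over these orders.

Our drift arguments use power test functions in the manner of Lamperti [11]. The last step in the proof of Theorem 3 weighs the number of itineraries against the contraction rate, as is usual for piecewise contractions (see [7]). The number of itineraries is controlled by a separate algebraic argument.

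Section 2 describes the model, and Section 3 introduces the fluid cycles. Section 4 proves the selection theorem. Sections 5 and 6 treat Q-BMW and W-BMW. Section 7 gives examples, and Section 8 concludes.

## 2 Notation and System Models

### 2.1 Network and Traffic Model

Time is slotted. There are $N\ge2$ first-come-first-served queues, and a switch takes $T_s\ge1$ slots. In each slot, a job arrives at queue $i$ with probability $\lambda_i$. If queue $i$ is served, its head-of-line job leaves with probability $\mu_i\in(0,1)$. All these trials are independent.

We fix $\mu$ and a positive vector $\rho$ with $\sum_i\rho_i=1$, and set
$$\lambda_i=(1-\epsilon)\rho_i\mu_i .$$
Let $Q_i(t)$ be the length of queue $i$ at the start of slot $t$. Let $W_i(t)=t-s\ge1$ if its head-of-line job arrived in slot $s$, and $W_i(t)=0$ if the queue is empty. The *workload* is $V=\sum_iQ_i/\mu_i$.

If $D_i$ is the steady-state mean delay at queue $i$, the *load-weighted mean delay* is $D=\sum_i\rho_iD_i$. By Little's law, $\mathbb EV=(1-\epsilon)D$. When the service rates are equal, $D$ is the average delay over all jobs. We put
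$$\sigma^2=\sum_i\rho_i\Big(\frac2{\mu_i}-\rho_i-1\Big).$$

### 2.2 Scheduling Policy

The weight vector is $y=Q$ for Q-BMW, with $\theta\in(0,\infty]$, and $y=W$ for W-BMW, with $\theta\in(0,\infty)$. Write $\omega=1/(1+\theta)$.

**Constant-bias BMW policy.** Suppose the server is at queue $i$ and no switch is in progress.

- If $y=0$, it idles.
- If $y\neq0$ and $y_i\le\omega\max_ly_l$, it starts a switch to the queue of largest weight, called the *target*. Ties go to the smallest index.
- Otherwise, it serves queue $i$.

The endpoint $\alpha=0$ of [10] is $\theta=T_s$. Q-BMW with $\theta=\infty$ empties the current queue and then moves to the longest one.

### 2.3 Queue Dynamics

Let $\mathcal F_t$ be the history of the weights and of the server's state. Under W-BMW, the arrivals behind a head-of-line job have not been observed, so they remain independent Bernoulli trials given $\mathcal F_t$. A departure therefore changes $W_i$ to $(W_i+1-G)^+$, where $G\ge1$ is geometric with parameter $\lambda_i$. Under either policy, the weights and the server's state form a Markov chain.

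Define $X_i(t)=\mathbb E[Q_i(t)\mid\mathcal F_t]/\mu_i$ and $U=\sum_iX_i$.

- Under Q-BMW, $X_i=Q_i/\mu_i$. We set $d_i=\mu_i$, so that $d_iX_i=y_i$.
- Under W-BMW, $X_i=(1+\lambda_i(W_i-1))/\mu_i$ when $W_i\geq 1$. We set $d_i=1/\rho_i$, so that $d_iX_i=(1-\epsilon)y_i+O(1)$.

In both cases $\mathbb E[(V-U)^2\mid\mathcal F_t]\le CU$. If $B_i(t)$ indicates that queue $i$ is served in slot $t$, then
$$X_i(t+1)-X_i(t)=(1-\epsilon)\rho_i-B_i(t)+\xi_i(t).\tag{1}$$
The $\xi_i(t)$ are martingale differences with a uniformly bounded conditional exponential moment. Upward jumps of $X_i$ are bounded.

In a slot in which queue $i$ is served, the conditional variance of $\sum_l\xi_l$ is bounded away from zero. Under Q-BMW it equals
$$\frac{1-\mu_i}{\mu_i}+\sum_l\frac{\lambda_l(1-\lambda_l)}{\mu_l^2}.$$
Under W-BMW it tends to $(2-\lambda_i-\mu_i)/\mu_i$ as $\min_lW_l\to\infty$. Writing $v_i$ for these values at $\epsilon=0$, we have in both cases
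$$\sum_i\rho_iv_i=\sigma^2.\tag{2}$$

Let $t_1<t_2<\cdots$ be the *epochs* at which switches start. An *interval* is the time between consecutive epochs. The weights $Y_n=y(t_n)$ form the *embedded chain*, which we restrict to the states reachable from an empty system. Note that $U\ge1$ at every epoch.

## 3 Preliminaries

### 3.1 The Fluid Model and Its Cycles

A *fluid state* is a pair $(x,i)$ with $x\ge0$, $\sum_lx_l=1$ and $i\in\arg\max_ld_lx_l$. It is *tied* if the maximizer is not unique. The distance between two pairs is their $\ell_1$ distance if their indices agree, and is infinite otherwise.

A *visit* from $(x,i)$ follows the path $x+t(\rho-e_i)$ until
$$\varphi_i(x)=d_ix_i-\omega\max_{l\ne i}d_lx_l$$
reaches zero. This function starts bounded away from zero, and decreases along the path at a rate between two positive constants. So the duration $\tau(x,i)$ is continuous and lies between two positive constants.

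If the visit ends at $x'$, every fluid state $(x',j)$ is a *successor* of $(x,i)$. Necessarily $j\ne i$. An *orbit* is a sequence of successive states, and its sequence of indices is its *itinerary*. The set of states is compact. The successor relation is closed, also when $\rho$ and $\omega$ vary.

**Definition 1.** Let $\Lambda$ be the compact set of states that lie on two-sided infinite orbits. The fluid model is *periodic* if $\Lambda$ is finite and contains no tied state.

The set $\Lambda$ attracts uniformly: for each $\delta>0$, all orbits are within $\delta$ of $\Lambda$ after a bounded number of visits. Otherwise a limit of shifted orbits would be a two-sided orbit through a state outside $\Lambda$.

In a periodic model, each state of $\Lambda$ has exactly one successor and at least one predecessor in $\Lambda$. So $\Lambda$ is a finite union of *cycles*. On a cycle, queue $i$ is served a fraction $\rho_i$ of the time, because $x_i$ returns to its initial value.

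**Definition 2.** The *switching rate* $f_\Gamma$ of a cycle $\Gamma$ is its number of visits divided by their total duration. We put
$$\beta_\Gamma=\frac{2T_sf_\Gamma}{\sigma^2},\qquad f^*=\max_\Gamma f_\Gamma,\qquad\beta^*=\max_\Gamma\beta_\Gamma .$$

Fix $\delta_0>0$ such that the closed $\delta_0$-neighborhoods of the states of $\Lambda$ are disjoint. For $\delta\le\delta_0$, let $G_\Gamma(\delta)$ be the set of embedded states for which $(X/U,\text{target})$ is within $\delta$ of $\Gamma$.

### 3.2 Standard Estimates

We use three standard facts.

**(T1)** Consider martingale differences with a uniformly bounded conditional exponential moment. For each $\delta>0$, the probability that one of the first $n$ partial sums exceeds $\delta n$ in modulus is at most $Ce^{-cn}$. For a stopping time $T\ge1$ and $k\ge2$, the stopped sum has $k$-th absolute moment at most $C\,\mathbb ET^{k/2}$. These follow from the Chernoff bound and Rosenthal's inequality [9].

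**(T2)** Suppose an irreducible countable chain satisfies $\mathbb E[F(Y')\mid Y]-F(Y)\le K-F_1(Y)$, where $F,F_1\ge0$ and $F_1$ has finite sublevel sets. Then it is positive recurrent, and $F_1$ has stationary mean at most $K$ [13].

**(T3)** If a smooth real function satisfies $|\chi^{(m)}|\ge c$ on an interval, with $m\ge1$, then the set $\{|\chi|\le s\}$ has length at most $C_m(s/c)^{1/m}$ [1].

Throughout, $c$ and $C$ are positive constants that do not depend on $\epsilon$ or on the state. Estimates hold for all sufficiently small $\epsilon$, and the threshold may depend on the other fixed parameters.

## 4 Exact Heavy-Traffic Delay under BMW Scheduling

### 4.1 Main Results and Intuitive Description

Let $\nu$ denote the stationary law of the embedded chain. Thus $\nu(G_\Gamma(\delta))$ is the long-run fraction of switches made near $\Gamma$.

**Theorem 1.** *Suppose the fluid model is periodic. Then the system is positive recurrent for all small $\epsilon>0$, and the following hold as $\epsilon\downarrow0$.*

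*(i) For every cycle $\Gamma$ and every $\delta\in(0,\delta_0]$,*
$$\nu(G_\Gamma(\delta))=\epsilon^{\beta^*-\beta_\Gamma+o(1)},\qquad\sum_{\Gamma:\,f_\Gamma=f^*}\nu(G_\Gamma(\delta))\to1 .$$

*(ii) In steady state, $\epsilon V$ converges in law to the gamma distribution with shape $1+\beta^*$ and scale $\sigma^2/2$, and*
$$\epsilon D\to\frac{\sigma^2}2+T_sf^* .$$

**Theorem 2.** *Suppose the fluid model is periodic and $\beta_\Gamma>1$. Fix $a\in(1,\beta_\Gamma)$ and $\gamma>0$. There is $q>0$ with the following property. Let the integers $n=n(\epsilon)$ satisfy $\epsilon n\to\infty$ and $n\le\epsilon^{-a}$. Then, for all small $\epsilon$, the system started empty satisfies*
$$\Big|\frac{\epsilon t_n}{nT_s}-1\Big|<\gamma\qquad\text{and}\qquad\Big|\frac{\epsilon}{t_n}\sum_{t<t_n}V(t)-\frac{\sigma^2}2-T_sf_\Gamma\Big|<\gamma$$
*with probability at least $q$.*

For fixed $\epsilon$, the time average of $V$ converges almost surely to its stationary mean. If $f_\Gamma<f^*$, Theorem 2 shows that one does not recover this mean by first letting $\epsilon\downarrow0$ on the diffusion scale $\epsilon^{-2}$ and then lengthening the horizon. The proof of Theorem 2 is in Appendix 2.

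The intuition for Theorem 1 is as follows.

- Near $\Gamma$ and at workload $u$, switching takes a fraction $T_sf_\Gamma/u$ of the time. The workload has drift $-\epsilon+T_sf_\Gamma/u$, which suggests a density proportional to $u^{\beta_\Gamma}e^{-2\epsilon u/\sigma^2}$.
- Leaving a cycle at workload $u$ has probability exponentially small in $u$. So the cycles communicate only at small workloads, where their densities are comparable.

The total mass of $\Gamma$ should then be proportional to $\epsilon^{-1-\beta_\Gamma}$. A cycle that wastes more capacity keeps the workload away from zero for longer, and so it lasts longer.

### 4.2 Estimates over a Block of Intervals

The proof needs four lemmas. A *block* consists of $M$ consecutive intervals. Consider a block that starts at time $0$ from an embedded state with $U=u$. Let $T$ be its length, $I$ its number of idle slots, and $Y',U'$ its final values. By (1),
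$$\Delta:=U'-u=MT_s-\epsilon T+I+Z,\qquad Z=\sum_{t<T}\sum_i\xi_i(t).\tag{3}$$
For $b>0$, put $g_b(u)=\int_1^uv^{-b}\,dv$, so that $0\le g_b(u)\le u$. In this subsection, $o(1)$ tends to zero as $u\to\infty$ and $\epsilon\to0$, uniformly in the state.

**Lemma 1.** *Fix $M$, $\delta>0$, $k\ge2$ and $b>0$. The following hold for small $\epsilon\ge0$.*

*(a) Outside an event of probability $Ce^{-cu}$, some orbit with $M$ visits has the same $M+1$ targets as the block. Moreover, after space and time are divided by $u$, the path, epochs and epoch states of the block are within $\delta$ of those of this orbit.*

*(b) We have $\mathbb ET\ge cu$, $\mathbb ET^k\le Cu^k$ and $\mathbb E|\Delta|^k\le C(u^{k/2}+\epsilon^ku^k)$. For large $u$, $\mathbb EZ^2\ge cu$. Also*
$$\mathbb E\Delta=MT_s-\epsilon\mathbb ET+O(e^{-cu}),\qquad\mathbb E\Delta^2=\mathbb EZ^2+o(1)\,u(1+\epsilon u).$$

*(c) We have*
$$\mathbb Eg_b(U')-g_b(u)=u^{-b}\Big[\mathbb E\Delta-\frac{b}{2u}\mathbb E\Delta^2+o(1)(1+\epsilon u)\Big].$$

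The proof is in Appendix 1.

**Lemma 2.** *The embedded chain is irreducible. In a periodic model, for each $\Gamma$, $\delta$ and $u_1$, there is a state, independent of $\epsilon$, that lies in $G_\Gamma(\delta)\cap\{U\ge u_1\}$ for all small $\epsilon$.*

*Proof.* If no job arrives during a switch, the target keeps the largest weight and is then served. Hence the system can empty from any state. Single arrivals can then move the server to any queue. This gives irreducibility.

Take $(x,i)\in\Gamma$. Starting empty, let a job arrive at queue $i$ and let all service attempts fail. Suitable further arrivals produce any large weight vector in which $i$ has the strictly largest weight, without the server leaving $i$. In this way we can make $U$ arbitrarily large and $X/U$ arbitrarily close to $x$.

The proof of Lemma 1(a) also applies to a visit without an initial switch. At $\epsilon=0$, it gives a possible next epoch state in $G_\Gamma(\delta/2)$ with $U>u_1$. The set of possible transitions does not depend on $\epsilon$, and $X$ is continuous in $\epsilon$. ∎

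**Lemma 3.** *For small $\epsilon>0$, the system is positive recurrent. For each integer $k\ge1$, $\int(\epsilon U)^kd\nu\le C$. From any fixed initial state, $\sup_n\mathbb E(\epsilon U(t_n))^k\le C$.*

*Proof.* Take $M=1$ and expand $(u+\Delta)^k$. By Lemma 1(b),
$$\mathbb E(U')^k-u^k\le-c\epsilon u^k+Cu^{k-1}+C\epsilon^2u^k\le-\tfrac c2\epsilon u^k+C\epsilon^{1-k}.$$
Now (T2) gives the stationary bound, and iteration gives the other bound. Since $\mathbb E_\nu T<\infty$, the chain in slotted time is also positive recurrent. ∎

Below, $O(\eta)$ denotes a term bounded by a multiple of $\eta$, where the multiple does not depend on $\eta$, $\delta$ or $M$.

**Lemma 4.** *Suppose the fluid model is periodic, and fix $b>0$ and a small $\eta>0$. For every sufficiently small $\delta$ there are $M$ and $u_0$ with the following properties. Write $G_\Gamma=G_\Gamma(\delta)$, $G=\bigcup_\Gamma G_\Gamma$, $\ell=M/f_\Gamma$ and $z=\epsilon u$.*

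*(a) From every state, $\mathbb P(Y'\notin G)\le Ce^{-cu}$.*

*(b) From $G_\Gamma$, outside an event of probability $Ce^{-cu}$, we have $Y'\in G_\Gamma$, $T=(1+O(\eta))\ell u$, and $U(t)=(1+O(\eta))u$ throughout the block.*

*(c) From $G_\Gamma\cap\{U\ge u_0\}$,*
$$\mathbb E\Delta=\ell\,[T_sf_\Gamma-z+O(\eta)(1+z)],\qquad\mathbb E\Delta^2=\ell u\,[\sigma^2+O(\eta)(1+z)],\tag{4}$$
$$\mathbb E[g_b(U')\mathbf 1_{G_\Gamma}(Y')]-g_b(u)=\ell u^{-b}\Big[\frac{\sigma^2}2(\beta_\Gamma-b)-z+O(\eta)(1+z)\Big].\tag{5}$$

*Proof.* Since $\Lambda$ has no ties, the successor is unique and continuous near $\Lambda$. So there is $\delta_1>0$ such that an orbit staying within $\delta_1$ of $\Lambda$ follows a single cycle, with each visit duration within a factor $1\pm\eta$ of that on the cycle.

Every orbit is within $\delta_1$ of $\Lambda$ after some bounded number $M_1$ of visits. For small $\delta$, an orbit starting within $2\delta$ of $\Gamma$ stays within $\delta_1$ of $\Gamma$ for $M_1$ visits, and hence forever. Choose $M$ to be a multiple of the number of visits of every cycle, and so large that every orbit is within $\delta/2$ of $\Lambda$ after $M$ visits. Lemma 1(a), with a small enough tolerance, now gives (a) and (b).

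On the event in (b), queue $i$ is served for $(1+O(\eta))\rho_i\ell u$ slots. Under W-BMW we have $\omega>0$, so all coordinates are positive along $\Gamma$, and $\min_lW_l\ge cu$ during the block if $\delta_1$ is small. The second moment $\mathbb EZ^2$ is the expected sum of the conditional variances. By (2), for large $u$ and small $\epsilon$,
$$\mathbb ET=(1+O(\eta))\ell u,\qquad\mathbb EZ^2=(1+O(\eta))\sigma^2\ell u.$$
The exceptional event contributes only exponentially small terms, by the Cauchy–Schwarz inequality and Lemma 1(b). Now Lemma 1(b) gives (4). Lemma 1(c) and $T_sf_\Gamma=\sigma^2\beta_\Gamma/2$ give (5), since inserting the indicator changes the expectation by at most $Ce^{-cu}$. ∎

### 4.3 Proof of Theorem 1

Let $h=\nu(\{e_1\})$. A fixed finite sequence of possible transitions has probability bounded below uniformly in $\epsilon$. By irreducibility, every fixed state therefore has mass between $ch$ and $Ch$. In particular, $\nu(U\le u_0)\le Ch$ for each fixed $u_0$.

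We repeatedly use the fact that the block drift of a $\nu$-integrable function has $\nu$-mean zero. All test functions below are integrable by Lemma 3.

**Step 1: exponentially small terms have total mass $O(h)$.** Take $M=1$. By Lemma 1(b) and (c), for a large fixed $b$ the drift of $g_b(U)$ is at most $-u^{-b}$ when $u\ge u_0$. It is at most $C$ elsewhere. Hence $\int U^{-b}d\nu\le Ch$, and so
$$\int e^{-cU}d\nu\le Ch\quad\text{for every fixed }c>0.\tag{6}$$
For the sets in Lemma 4, stationarity and the Cauchy–Schwarz inequality give
$$\int_{G^c}U\,d\nu=\mathbb E_\nu[U';\,Y'\notin G]\le C\int e^{-cU}d\nu\le Ch.\tag{7}$$
Since Lemma 4 allows arbitrarily small $\delta$, the bound (7) holds for every $\delta\le\delta_0$. Consequently, changing $\delta$ changes $\nu(G_\Gamma(\delta))$ by at most $Ch$.

**Step 2: an upper bound for each cycle.** Let $b>\beta_\Gamma$, choose $\eta$ small, and use the test function $F=g_b(U)\mathbf 1_{G_\Gamma}$. Its drift is

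- at most $-cu^{-b}$ on $G_\Gamma\cap\{U\ge u_0\}$, by (5);
- at most $Ce^{-cu}$ on the rest of $G$, by Lemma 4(b);
- at most $\mathbb EU'\le Cu$ on $G^c$.

By (6) and (7), $\int_{G_\Gamma}U^{-b}d\nu\le Ch$. Hölder's inequality and Lemma 3 then give, for each $k$,
$$\nu(G_\Gamma)\le\Big(\int_{G_\Gamma}U^{-b}d\nu\Big)^{\frac k{k+b}}\Big(\int U^kd\nu\Big)^{\frac b{k+b}}\le C\,(h\epsilon^{-b})^{\frac k{k+b}}.\tag{8}$$

**Step 3: a lower bound for each cycle.** Let $0<b<\beta_\Gamma$, choose $\eta$ small, and use
$$F=(g_b(U)-g_b(u_0))^+\,\mathbf 1_{G_\Gamma}.$$
Outside $G_\Gamma\cap\{U\ge u_0\}$ this function vanishes, so its drift is nonnegative. Inside that set, its drift is at least the left side of (5), and hence at least
$$cu^{-b}-C\epsilon u^{1-b}\ \ge\ \tfrac c2u^{-b}-C'\epsilon^b\cdot\epsilon u .$$
To check the last inequality, consider separately $\epsilon u\le c/(2C)$ and $\epsilon u>c/(2C)$.

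By Lemma 2, the set $G_\Gamma\cap\{U\ge u_0\}$ contains a fixed state, whose mass is at least $ch$. Integrating the drift and applying Hölder's inequality, we obtain, for each $k\geq2$,
$$h\le C\epsilon^b\int_{G_\Gamma}\epsilon U\,d\nu\le C\epsilon^b\,\nu(G_\Gamma)^{1-1/k}.\tag{9}$$

Apply (9) to a cycle with $\beta_\Gamma=\beta^*$. It gives $h\le C\epsilon^b$ for every $b<\beta^*$. Thus $h\to0$, and $\nu(G)\to1$ by (7). Summing (8) over the cycles then gives $h\ge c\epsilon^b$ for every $b>\beta^*$. Therefore
$$h=\epsilon^{\beta^*+o(1)}.$$
Insert this in (8) and (9), and let $b\to\beta_\Gamma$ and $k\to\infty$. Together with the last sentence of Step 1, this proves (i).

**Step 4: the limit law.** Fix $s>0$ and use $F=e^{-s\epsilon U}$. By Taylor's formula and Lemma 1(b), its drift divided by $\epsilon$ equals
$$e^{-sz}\Big[-s\,\mathbb E\Delta+\frac{s^2\epsilon}2\mathbb E\Delta^2\Big]+O\big(\sqrt\epsilon\,(1+z)^3\big).$$
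This is bounded in modulus by $C(1+z)^3$, which is uniformly integrable by Lemma 3.

By (i) and $h\to0$, with $\nu$-probability tending to one we have $U\ge u_0$ and the state lies in a set $G_\Gamma$ with $f_\Gamma=f^*$. There (4) applies. Hence any weak limit point $\zeta$ of $\epsilon U$ under $\nu$ satisfies
$$\mathbb E\Big[e^{-s\zeta}\Big(\big(1+\tfrac{\sigma^2s}2\big)\zeta-T_sf^*\Big)\Big]=O(\eta).$$
The law $\nu$ does not depend on $\eta$, so the left side is zero. This is a differential equation for the Laplace transform, with solution
$$\mathbb Ee^{-s\zeta}=(1+\sigma^2s/2)^{-\beta^*}.$$

Finally, let $\psi$ be a bounded Lipschitz function or the identity. The stationary mean of $\psi(\epsilon U)$ in slotted time is
$$\frac{\mathbb E_\nu\big[\epsilon\sum_{t<T}\psi(\epsilon U(t))\big]}{\mathbb E_\nu[\epsilon T]}.$$
Both random variables are uniformly integrable, by Lemmas 1(b) and 3 and the bound $U(t)\le u+CT$. Lemma 4(b), followed by $\eta\to0$, shows that the ratio tends to $\mathbb E[\zeta\psi(\zeta)]/\mathbb E\zeta$. This size-biased law is the gamma law with shape $1+\beta^*$ and scale $\sigma^2/2$. Its mean is $\sigma^2/2+T_sf^*$.

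Since $\mathbb EV=\mathbb EU$ and $\mathbb E(V-U)^2\le C\,\mathbb EU$, part (ii) follows. ∎

## 5 Queue-Length-Based Biased Max-Weight Scheduling

We now show that the hypothesis of Theorem 1 typically holds for Q-BMW, provided the bias is large enough.

**Theorem 3.** *Fix any $N\ge2$ and any $\mu\in(0,1)^N$.*

*(i) For $\theta=\infty$, the fluid model of Q-BMW is periodic for an open set of $\rho$ of full Lebesgue measure.*

*(ii) For finite $\theta$, it is periodic on an open subset of full measure of the region*
$$\Big\{(\rho,\theta):\ \max_i\rho_i\mu_i<(1+\theta)\min_i\rho_i\mu_i\Big\}.$$

*Theorems 1 and 2 therefore apply at all these parameters.*

### 5.1 Contraction

In this section, $d$ is any fixed positive vector and $p=(\rho_1,\dots,\rho_{N-1},\omega)$ is the parameter. Let $\mathcal P$ be the set of parameters for which
$$\kappa_{ij}:=\frac{\omega d_j\rho_j}{d_i\rho_i}<1\quad\text{for all }i\ne j.$$
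Let $\mathcal P_0$ be the slice $\omega=0$. Both sets are connected, since $\omega$ can always be decreased to zero.

If $(x',j)$ is a successor of $(x,i)$, then $x'=\Phi_{ij}x$, where
$$\Phi_{ij}x=x+\frac{d_ix_i-\omega d_jx_j}{d_i(1-\rho_i)+\omega d_j\rho_j}\,(\rho-e_i).$$
These linear maps preserve the sum of the coordinates. For a word $v=(i_0,\dots,i_k)$ with $k$ steps, put $\Phi_v=\Phi_{i_{k-1}i_k}\cdots\Phi_{i_0i_1}$.

Call a word *$L$-fair* if adjacent letters differ and every $L$ consecutive letters include all queues. A queue that is not visited gains at least $\rho_{\min}\min\tau$ per visit, and its content never exceeds one. So all itineraries are $L$-fair, for some $L$ that can be chosen locally uniformly in $p$.

**Lemma 5.** *Let $p\in\mathcal P$. On the space $H=\{x:\sum_lx_l=0\}$, use the norm*
$$\|x\|=\max_l\frac{x_l}{\rho_l}-\min_l\frac{x_l}{\rho_l}.$$
*Then $\|\Phi_{ij}\|\le1$, and $\|\Phi_v\|<1$ for every $L$-fair word $v$ with $L$ steps.*

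*Proof.* Let $x\in H$, $a_l=x_l/\rho_l$, $a'_l=(\Phi_{ij}x)_l/\rho_l$ and $\kappa=\kappa_{ij}$. The coordinates $l\ne i$ are all shifted by the same amount. Moreover, $a_i'=\kappa a_j'$ and $\sum_l\rho_la'_l=0$, so
$$\big(1-(1-\kappa)\rho_i\big)a_i'=\kappa a_j'+(1-\kappa)\sum_{l\ne i}\rho_la_l'.$$
Thus, up to a common shift, the map replaces $a_i$ by a convex combination of all the other coordinates. Each coefficient is at least $q=\rho_{\min}\min_{i\ne j}(1-\kappa_{ij})$. This proves $\|\Phi_{ij}\|\le1$.

Now ignore the shifts and suppose the coordinates start in $[0,1]$. By symmetry, assume the first new value is at most $1/2$. Each later new value gives weight at least $q$ to the preceding new value, so the $k$-th is at most $1-q^{k-1}/2$. After $L$ steps every coordinate has been replaced. Hence $\|\Phi_v\|\le1-q^{L-1}/2$. ∎

**Lemma 6.** *If $p\in\mathcal P$ and $\Lambda$ has no tied state, then the fluid model is periodic.*

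*Proof.* The successor map is continuous on $\Lambda$ and maps $\Lambda$ onto itself. By compactness, there is $\delta>0$ such that two states of $\Lambda$ with the same index and $\|x-x'\|\le\delta$ have successors with the same index. By Lemma 5, they keep the same itinerary forever and approach each other at a uniform exponential rate.

Cover $\Lambda$ by $m$ sets, each with a common index and diameter at most $\delta$. Their iterated images still cover $\Lambda$, and their diameters tend to zero. Hence $|\Lambda|\le m$. ∎

### 5.2 Ties Are Exceptional

From now on, the parameter domain is either $\mathcal P$ or $\mathcal P_0$. In the second case, $\omega$ is not counted as a coordinate.

Let $\Omega_L$ be the compact space of left-infinite $L$-fair words $w=(\dots,i_{-1},i_0)$. Only finitely many words have $L$ steps. So the strict contraction in Lemma 5 persists, on the complexification of $H$, throughout a complex neighborhood of any $p\in\mathcal P$.

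If $z\in\mathbb C^N$ has coordinate sum one, then $\Phi_{ij}z-z$ has coordinate sum zero. A telescoping sum therefore produces a point $x_w(p)$ and a constant $r<1$ such that, on this neighborhood,
$$|\Phi_v(p)z-x_w(p)|\le Cr^k|z|\tag{10}$$
for every $L$-fair word $v$ whose last $k$ steps agree with those of $w$. In particular, $x_w(p)$ is analytic in $p$. By Cauchy's estimates, its derivatives depend continuously on $w$.

For $i\ne j$, define the *tie function*
$$\chi_{w,i,j}(p)=d_i\,x_{w,i}(p)-d_j\,x_{w,j}(p).$$

**Lemma 7.** *No tie function vanishes on an open subset of the parameter domain. Moreover, for each $L$, every interior parameter has a neighborhood $O$ and constants $C,\gamma>0$ such that*
$$\mathrm{Leb}\{p\in O:|\chi_{w,i,j}(p)|\le s\}\le Cs^\gamma\quad\text{for all }w\in\Omega_L,\ i\ne j,\ s\in(0,1).$$

*Proof.* By analyticity and connectedness, the first claim follows once we find one point of $\mathcal P_0$ at which $\chi_{w,i,j}\neq0$.

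At $\omega=0$, the maps $\Phi_{ij}$ preserve the simplex. For $k\le0$, let $x^k$ be the point attached to the word $(\dots,i_{k-1},i_k)$. Then
$$x^{k+1}=x^k+s_k(\rho-e_{i_k}),\qquad s_k=\frac{x^k_{i_k}}{1-\rho_{i_k}}\ge0.$$
If $L$ consecutive $s_k$ vanished, all coordinates would vanish, which is impossible. Also, $s_k>0$ forces $s_{k+1}>0$. So all $s_k$ are positive.

The ratio $x^0_l/\rho_l$ is the sum of the $s_k$ after the last visit to $l$. Suppose, without loss of generality, that $i$ occurs later than $j$ among $\dots,i_{-2},i_{-1}$. Then $x_i^0/\rho_i<x_j^0/\rho_j$ for every $\rho$. Choosing $\rho$ with $d_i\rho_i=d_j\rho_j$ gives $\chi_{w,i,j}<0$.

At a given parameter, each tie function therefore has a nonzero directional derivative of some order $m\ge0$. This derivative stays bounded away from zero for nearby words and parameters. Finitely many such neighborhoods cover $\Omega_L$. If $m=0$, the sublevel set is empty for small $s$. If $m\ge1$, apply (T3) along lines in the chosen direction and integrate. ∎

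Call $p$ *generic* if its coordinates are algebraically independent over the countable field $K=\mathbb Q(d_1,\dots,d_N)$. Almost every parameter is generic.

**Lemma 8.** *At a generic parameter, no forward orbit contains infinitely many tied states.*

*Proof.* Suppose an orbit $(x^k,i_k)_{k\ge0}$ at a generic parameter $p$ does. Then for some $i\ne j$, we have $d_ix_i^k=d_jx_j^k$ for infinitely many $k$. Along a subsequence of these $k$, the words $v_k=(i_0,\dots,i_k)$, aligned at their right ends, converge to some $w\in\Omega_L$.

Let $p'$ be any generic parameter in the domain. Extend the coordinates of $p$ and of $p'$ to transcendence bases of $\mathbb C$ over $K$. This yields a field automorphism $\iota$ of $\mathbb C$ that fixes $K$ and sends $p$ to $p'$.

The entries of the maps $\Phi_{ij}$ are rational functions of $p$ over $K$. Hence $z=\iota(x^0)$ has coordinate sum one, and
$$d_i\big(\Phi_{v_k}(p')z\big)_i=d_j\big(\Phi_{v_k}(p')z\big)_j$$
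along the subsequence. The words $v_k$ need not be itineraries at $p'$, but they are $L$-fair, so (10) applies. Letting $k\to\infty$ gives $\chi_{w,i,j}(p')=0$. Generic parameters are dense, so this contradicts Lemma 7. ∎

**Lemma 9.** *At a generic parameter, the number of itineraries with $k$ steps is $e^{o(k)}$.*

*Proof.* Fix $\eta>0$. We claim that, for some $n$, any $n$ consecutive states of an orbit include at most $\eta n$ tied ones. If not, take a limit of empirical measures on the compact space of forward orbits. It is shift-invariant, and it gives mass at least $\eta$ to the closed set of orbits that start at a tied state. Poincaré recurrence then contradicts Lemma 8.

Orbits branch only at tied states. So at most $N^{\eta n}$ itineraries with $n$ steps start from any one state. Since the successor relation is closed, all sufficiently close states have only itineraries from this same list.

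By compactness, there is $\delta>0$ such that any set of states with a common index and $\|\cdot\|$-diameter at most $\delta$ has at most $N^{\eta n}$ itineraries with $n$ steps. By Lemma 5, the states reached along one of these itineraries again form such a set. Hence there are at most $CN^{\eta mn}$ itineraries with $mn$ steps. Since $\eta$ is arbitrary, the lemma follows. ∎

We can now prove the theorem.

*Proof of Theorem 3.* Take $d=\mu$. Call a parameter *bad* if $\Lambda$ contains a tied state. Limits of two-sided orbits are two-sided orbits, so the bad set is relatively closed. By Lemma 6, it remains to show that it has measure zero. It suffices to prove this in a neighborhood of each generic parameter $p_0$, since countably many such neighborhoods cover all generic parameters.

Fix a neighborhood $O$ of $p_0$ on which a single $L$ works and on which (10) and Lemma 7 hold. Choose $\eta>0$ with $e^\eta r^\gamma<1$. By Lemma 9, for some $n$ there are at most $e^{\eta n}$ itineraries with $n$ steps at $p_0$. Shrink $O$ so that no other itinerary with $n$ steps occurs at any parameter in $O$. Then at most $e^{\eta mn}$ itineraries with $mn$ steps occur in all of $O$.

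For each such itinerary $v$ that ends some word of $\Omega_L$, choose one such word $w(v)$. If $p\in O$ is bad, it has a two-sided orbit that is tied at time zero. Let $v$ consist of its last $mn$ steps up to time zero. By (10), $|\chi_{w(v),i,j}(p)|\le Cr^{mn}$ for some $i\ne j$.

By Lemma 7, the bad parameters in $O$ have measure at most $C(e^\eta r^\gamma)^{mn}$. This tends to zero as $m\to\infty$. ∎

## 6 Waiting-Time-Based Biased Max-Weight Scheduling

For W-BMW there are no exceptional parameters, and all cycles can be listed. For a cyclic order $\pi$ of the queues, with indices taken modulo $N$, define
$$f_\pi=N\Big[\frac{1-\sum_i\rho_i^2}2+\frac1\theta-\sum_{m\ge1}(1+\theta)^{-m}\sum_{k=1}^N\rho_{\pi(k)}\rho_{\pi(k+m)}\Big].\tag{11}$$

**Theorem 4.** *For all $N\ge2$, $\rho$, $\mu$ and $\theta\in(0,\infty)$, the fluid model of W-BMW is periodic. It has exactly one cycle for each cyclic order $\pi$, with switching rate $f_\pi$, and no other cycles. Consequently,*
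$$\lim_{\epsilon\downarrow0}\epsilon D=\frac{\sigma^2}2+T_s\max_\pi f_\pi .$$

*Proof.* Here $\kappa_{ij}=\omega<1$, so Lemmas 5 and 6 apply. The fluid weights are $a_l=x_l/\rho_l$.

Follow a two-sided orbit in continuous time. The quantity $t-a_l(t)$ is constant while queue $l$ is not served. At the end of a visit to $l$, it equals $t-\omega\max_ia_i(t)$. This last function is strictly increasing, because no weight grows at a rate above one.

Hence, at each switch, the weights are distinct, and the largest belongs to the least recently visited queue. So $\Lambda$ has no ties, and every itinerary in $\Lambda$ is cyclic. Lemma 6 gives periodicity. By Lemma 5, each cyclic order carries at most one cycle.

To construct that cycle, number the queues in the given order. Let visit $k$ occupy $[s_k,s_{k+1}]$, where $s_{k+1}-s_k=\rho_k$. Let the visited queue have initial weight
$$\alpha_k=\sum_{m\ge0}\omega^m(1-\rho_{k+m}).$$
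During the visit, this weight falls by $1-\rho_k$, to $\omega\alpha_{k+1}$. It returns to $\alpha_k$ during the remaining time $1-\rho_k$ of the round.

The numbers $b_k=s_{k+1}-\omega\alpha_{k+1}$ satisfy
$$b_{k+1}-b_k=1-(1-\omega)\alpha_{k+1}>0.$$
So queue $k+1$ has the largest weight at time $s_{k+1}$, and the switching condition is met exactly then. The path therefore obeys the policy.

Its total workload is constant, and thus equals its time average
$$u=\sum_k\rho_k\Big(\alpha_k-\frac{1-\rho_k}2\Big).$$
Dividing space and time by $u$ gives a cycle with $N$ visits and duration $1/u$. Its switching rate is $Nu$, which equals (11) because $\sum_{m\ge1}\omega^m=1/\theta$. Theorem 1 gives the limit. ∎

## 7 Examples

### 7.1 Four Queues under W-BMW

Take Scenario IV of [10], with $\rho=(0.5,0.3,0.15,0.05)$ and $\mu_i=1/2$, and let $T_s=\theta=1$. Then $\sigma^2=2.635$. Up to reversal, which does not change (11), there are three cyclic orders.

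| Order | $f_\pi$ | $\sigma^2/2+T_sf_\pi$ |
|---|---|---|
| $(1,3,2,4)$ | $4.41$ | $5.7275$ |
| $(1,2,3,4)$ | $4.374$ | $5.6915$ |
| $(1,2,4,3)$ | $4.3633\ldots$ | $5.6808\ldots$ |

The average delay is asymptotic to $5.7275/\epsilon$. All three exponents $\beta_\Gamma$ exceed $3.3$, so either of the two smaller values can be observed for about $\epsilon^{-4.3}$ slots. The differences here are small. They can be much larger in the next example.

### 7.2 Three Queues under Exhaustive Longest-Queue Service

Take Q-BMW with $\theta=\infty$, $\rho=(1-2r,r,r)$ and $\mu_2=\mu_3$, where
$$\tfrac12<\rho_1\mu_1/\mu_2<1-r.$$

The itinerary $(1,2,3)$, with visit durations $(\rho_1,r,r)$, obeys the policy without ties. Its workload is $r(2-3r)$, so its switching rate is $r(6-9r)$.

The itinerary $(1,2,1,3)$, with durations $(\rho_1/2,r,\rho_1/2,r)$, also obeys the policy without ties. Its workload is $r(3/2-2r)$, so its switching rate is $r(6-8r)$.

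By (10) and the absence of ties, both cycles persist under small changes of $\rho$. By Theorem 3, the fluid model is periodic for almost all of these nearby loads. Take $r$ close to $1/2$ and then $T_s$ large. The ratio of the steady-state delay to the long-lived delay of the first cycle can then be made to exceed any number below $4/3$.

## 8 Conclusion

For constant-bias BMW polling with Bernoulli traffic and a periodic fluid model, the heavy-traffic steady state is governed by the cycles that switch most often. This gives the exact load-weighted mean delay of W-BMW for all parameters, and that of Q-BMW for almost all parameters in the ranges of Theorem 3. When a better cycle has $\beta_\Gamma>1$, a long simulation started from an empty system can underestimate this delay.

The results do not cover schedules that serve several queues at once, or Q-BMW at parameters where the fluid model is not periodic. When several cycles attain $f^*$, we have not determined how the stationary mass is divided among them. That division does not affect $D$, but it can affect the delays of individual queues.

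## Appendix 1: Proof of Lemma 1

**(a)** Let $K=1+M\max\tau$ and $\delta'>0$. By (T1), outside an event of probability $Ce^{-cu}$, all partial sums of the $\xi_i$ up to time $Ku$ are at most $\delta'u$ in modulus. We show that (a) holds on this event when $\delta'$, $\epsilon$ and $1/u$ are small. Bounded values of $u$ are covered by increasing $C$.

Suppose not, and take counterexamples along which these three numbers tend to zero. Along a subsequence, the targets $i_0,\dots,i_M$ are constant and $X(0)/u\to x$. By the relation between $d_lX_l$ and $y_l$ in Section 2.3, $(x,i_0)$ is a fluid state.

By (1), the scaled path in the first interval is within $o(1)$ of $x+t(\rho-e_{i_0})$. In particular, the system does not empty. The switching test compares $\varphi_{i_0}(X)+O(1)$ with zero. Since $\varphi_{i_0}$ decreases strictly along the limiting path, the scaled length of the interval tends to $\tau(x,i_0)$. The next target maximizes $d_lx_l$ at the limiting endpoint. Repeating this argument $M$ times produces the required orbit, which is a contradiction.

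**(b)** Consider one interval with target $i$, and put $a=(1-\rho_i)/2$. Except with probability $Ce^{-ct}$, another queue receives a job within $at$ slots. After that, there is no idling in this interval. If the interval then lasts more than $t$ slots, (1) gives
$$0\le X_i(t)\le u+C-at+\sum_{s<t}\xi_i(s).$$
By (T1), this has probability at most $Ce^{-ct}$ when $t\ge Cu$. Since $U$ grows at most linearly, induction over the $M$ intervals gives $\mathbb P(T>t)\le Ce^{-ct}$ for $t\ge Cu$. Hence $\mathbb ET^k\le Cu^k$, $\mathbb EZ=0$, and, by (T1), $\mathbb E|Z|^k\le Cu^{k/2}$.

On the event in (a), with a small tolerance, $I=0$ and $T\ge cu$. This gives $\mathbb ET\ge cu$ and $\mathbb EI^k\le Ce^{-cu}$. The conditional variance is bounded below in every service slot, so $\mathbb EZ^2\ge cu$ for large $u$.

By (3), the $L^k$ norm of $\Delta-Z$ is at most $C(1+\epsilon u)$. This gives the bound on $\mathbb E|\Delta|^k$, and also
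$$|\mathbb E\Delta^2-\mathbb EZ^2|\le C\sqrt u\,(1+\epsilon u)+C(1+\epsilon u)^2=o(1)\,u(1+\epsilon u).$$
The formula for $\mathbb E\Delta$ follows directly from (3).

**(c)** By (a), the event $|\Delta|>u/2$ has probability at most $Ce^{-cu}$. By (b), its contribution to every term is exponentially small. On its complement, the remainder of the second-order Taylor expansion is at most $Cu^{-b-2}|\Delta|^3$. The mean of this remainder is at most
$$Cu^{-b}(u^{-1/2}+\epsilon^3u)=o(1)\,u^{-b}(1+\epsilon u).\qquad∎$$

## Appendix 2: Proof of Theorem 2

Choose $b\in(a,\beta_\Gamma)$, and apply Lemma 4 with $\eta$ small in terms of $b$ and $\gamma$.

**Staying near the cycle.** Put $R=G_\Gamma\cap\{U\ge u_0\}$. Let $F=U^{1-b}$ on $R$, and $F=u_0^{1-b}$ elsewhere. Then
$$F\le1-(b-1)g_b(U)\mathbf 1_{G_\Gamma},$$
with equality on $R$. By (5), the block drift of $F$ on $R$ is at most
$$-cu^{-b}+C\epsilon u^{1-b}\le C\epsilon^b.$$

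By Lemma 2, $R$ contains a fixed state with $U^{1-b}\le u_0^{1-b}/2$. The empty system reaches it along a fixed finite path, with probability at least some $c_0>0$. Start the blocks at this state. By optional stopping, the probability of leaving $R$ within $n$ blocks is at most $\frac12+Cn\epsilon^b=\frac12+o(1)$. Let $E$ be the event that the chain does not leave $R$ in these blocks.

**Averages on $E$.** Let $m\sim n/M$, and let $z_k$ be the value of $\epsilon U$ at the start of block $k$. By Lemma 3, each moment of $z_k$ is bounded uniformly in $k$. By Lemma 1(b), the block increments of $U$ and of $\epsilon U^2$ have second moments at most $C/\epsilon$.

Since $\epsilon m\to\infty$, the averages over $m$ blocks of their martingale parts tend to zero in $L^2$. The averages of the increments themselves telescope, and tend to zero in $L^1$. So the averages of their conditional drifts tend to zero in probability.

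Let $m_1$ and $m_2$ be the averages of $z_k$ and $z_k^2$. On $E$, (4) gives
$$T_sf_\Gamma-m_1+O(\eta)(1+m_1)=o_{\mathbb P}(1),$$
$$(2T_sf_\Gamma+\sigma^2)m_1-2m_2+O(\eta)(m_1+m_2)=o_{\mathbb P}(1).$$
Hence, up to errors $O(\eta)+o_{\mathbb P}(1)$,
$$m_1=T_sf_\Gamma,\qquad \frac{m_2}{m_1}=\frac{\sigma^2}2+T_sf_\Gamma.$$

For block $k$, the variables $\epsilon T$ and $\epsilon^2\sum_tU(t)$ have bounded second moments. If $u_0$ is large, Lemma 4(b) shows that their conditional means on $R$ are $(1+O(\eta))\ell z_k$ and $(1+O(\eta))\ell z_k^2$. So on $E$, their averages over $m$ blocks are $(1+O(\eta))\ell m_1$ and $(1+O(\eta))\ell m_2$, up to $o_{\mathbb P}(1)$. Replacing $U$ by $V$ changes the second average by $O(\sqrt\epsilon)$ in $L^1$, because $\mathbb E[\,|V-U|\mid\mathcal F_t]\le C\sqrt U$.

The epoch $t_n$ lies between the ends of two consecutive blocks. These estimates hold at both ends, and the fixed initial path is negligible. Since $m\ell f_\Gamma\sim n$, both inequalities of the theorem hold on $E$, outside an event of probability $o(1)$. We may therefore take $q=c_0/3$. ∎
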